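# LOWER BOUNDS AND ACCELERATED ALGORITHMS FOR A COMMON FIXED POINT OF PROXIMAL MAPPINGS APPLIED IN A FIXED ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeong's algorithm for a common solution of equilibrium and fixed point problems sweeps each iterate through a finite list of mappings. We ask how fast a method of this kind can be. We take $m\ge2$ proximal mappings with a common fixed point in the unit ball of an infinite-dimensional Hilbert space. We allow every deterministic method that performs $n$ sweeps in the given order, chooses their starting points freely and sees all intermediate points. Up to factors polynomial in $m$, the optimal worst-case root-mean-square residual is

$$\inf_{0<\varphi<\pi/2} n^{-1/2-\varphi/\pi}(\cos\varphi)^{2-m}.$$

For fixed $m$ its exact order is $(\log n)^{m-2}/n$. We also prove that it is $o(n^{-1/2})$ if and only if $m=o(\log^2 n)$, although parallel evaluation gives $O(1/n)$ for every $m$. The lower bounds hold for projections onto affine subspaces, and they apply to Jeong's sweep with constant relaxation parameters $1/2$.

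*2020 Mathematics Subject Classification:* 47H09, 47J25, 65K15, 90C60.

*Key words and phrases:* Proximal mapping; common fixed point; cyclic projections; oracle complexity; acceleration.

## 1. Introduction

Throughout, $H$ is an infinite-dimensional real Hilbert space, $P_C$ is the metric projection onto a nonempty closed convex set $C$, and $\mathrm{Fix}(T)$ is the fixed point set of a mapping $T$. A *proximal mapping* is a mapping $(I+\partial f)^{-1}$ with $f$ proper, convex and lower semicontinuous. It is firmly nonexpansive, and its fixed points are the minimizers of $f$. Metric projections are the basic examples.

Jeong [4] studied a common solution of three problems, which we recall in their unconstrained form. The first is the system

$$\begin{cases}F_1(x^*,x)+\langle B_1y^*,x-x^*\rangle+\frac1{\mu_1}\langle x^*-y^*,x-x^*\rangle\ge0,&\forall x\in H,\\ F_2(y^*,y)+\langle B_2x^*,y-y^*\rangle+\frac1{\mu_2}\langle y^*-x^*,y-y^*\rangle\ge0,&\forall y\in H,\end{cases}\tag{1.1}$$

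where $B_i$ is $\gamma_i$-inverse strongly monotone. The second is the split equilibrium problem $\Theta(Ax^*,\cdot)\ge0$, where $A$ is a nonzero bounded linear operator into a Hilbert space. The third asks that $x^*$ be fixed by nonexpansive mappings $T_1,\dots,T_N$.

Write $\Gamma$ for the set of common solutions and $T_r^\Theta$, $T^{F_i}_{\mu_i}$ for the resolvents of the bifunctions. With a constant resolvent parameter $r>0$ and relaxation parameters $1/2$, as in [4, Example 3.1], his scheme is

$$\begin{cases}z_n=x_n+\delta A^*(T_r^\Theta-I)Ax_n,\\ y_n=T^{F_1}_{\mu_1}(I-\mu_1B_1)T^{F_2}_{\mu_2}(I-\mu_2B_2)z_n,\\ x_{n+1}=\alpha_n\rho V(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_n\mu F)\frac{I+T_N}2\cdots\frac{I+T_1}2y_n.\end{cases}\tag{1.2}$$

**Theorem 1.1** (special case of [4, Theorem 3.1]). *Let $F_1,F_2,\Theta$ be monotone, zero on the diagonal, upper semicontinuous in the first variable, and convex and lower semicontinuous in the second. Let $F$ be $\kappa$-Lipschitz and $\eta$-strongly monotone, let $V$ be $\sigma$-Lipschitz, and let $\Gamma\ne\emptyset$. Suppose that*

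$$0<\delta<\|A\|^{-2},\quad 0<\mu_i<2\gamma_i,\quad 0<\mu<2\eta/\kappa^2,\quad 0<\rho\sigma<1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}.$$

*If $\alpha_n,\beta_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\beta_n$ stays away from $0$ and $1$, then (1.2) converges strongly to the point $x^*\in\Gamma$ with $\langle(\mu F-\rho V)x^*,x-x^*\rangle\ge0$ for all $x\in\Gamma$.*

No rate is given, and the proof is written for $N=2$. Each step of (1.2) is a *sweep*

$$y^0=x,\qquad y^j=S_jy^{j-1},\quad j=1,\dots,m,\tag{1.3}$$

through fixed mappings $S_1,\dots,S_m$, followed by a rule for the next starting point. That rule discards the intermediate points. Other rules use them, for instance the extrapolations of Cegielski and Censor [2] and Tam's version [14] of the Gearhart–Koshy acceleration [3]. We ask what the best rule can achieve, measuring progress by

$$\operatorname{res}(x)=\Big(\frac1m\sum_{j=1}^m\|x-S_jx\|^2\Big)^{1/2}.$$

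For unaccelerated sweeps, Reich and Zalas proved the following.

**Theorem 1.2** ([13, Theorems 3.2 and 4.3]). *Let $S_j=P_{C_j}$ with $\bigcap_jC_j\neq\emptyset$, and let $x_{n+1}=S_m\cdots S_1x_n$. Then $\operatorname{res}(x_n)=o(n^{-1/4})$. If the $C_j$ are closed linear subspaces, then $\operatorname{res}(x_n)=o(n^{-1/2})$, and in general this exponent cannot be increased.*

Halpern's iteration reduces $\|x-S_m\cdots S_1x\|$ at the rate $1/n$ [6], which is optimal for a general nonexpansive mapping [11]. For projections, [13, Lemma 3.1] turns this into $\operatorname{res}=O(\sqrt{m/n})$. The classical Krylov argument [8] gives lower bounds of order $1/n$. For sweeps through three or more general convex sets, we know of no published upper bound with an exponent better than $1/2$, and of no lower bound of larger order than $1/n$ that covers rules using the intermediate points.

In this paper we close this gap up to factors polynomial in $m$, for deterministic methods and proximal mappings with a common fixed point. The answer is

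$$\Psi(m,n)=\inf_{0<\varphi<\pi/2}n^{-1/2-\varphi/\pi}(\cos\varphi)^{2-m}.\tag{1.4}$$

Two mappings turn out to be exceptional. For fixed $m$, each mapping after the second costs exactly one factor $\log n$. Once $m\ge\log^2n$, no rule improves on the order $n^{-1/2}$, even for affine subspaces.

## 2. Preliminaries

From now on $m,n\ge2$, logarithms are natural, and $c$ denotes a positive absolute constant that may change from line to line. The symbols of (1.1) and (1.2) are free for other uses until Example 3.1.

**Definition 2.1.** A family $(S_1,\dots,S_m)$ of proximal mappings of $H$ is *admissible* if it has a common fixed point of norm at most $1$. An *$n$-sweep method* performs sweeps (1.3) from points $x_0,\dots,x_{n-1}\in H$ and returns a point $\hat x\in H$. Each of these points is an arbitrary deterministic function of $m$, $n$ and all points of the preceding sweeps. We put

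$$E(m,n)=\inf_{n\text{-sweep methods}}\ \sup_{\text{admissible families}}\operatorname{res}(\hat x).$$

The first lemma is a version of the resisting oracle argument; compare [8, 11].

**Lemma 2.1.** *Let $C_1,\dots,C_m$ be closed affine subspaces of a separable real Hilbert space $X$ with a common point $p$ of norm $1$. Let $\{0\}=V_0\subset\dots\subset V_n$ be closed subspaces such that, for $l<n$, every sweep through $P_{C_1},\dots,P_{C_m}$ that starts in $V_l$ stays in $V_{l+1}$. Then for every $n$-sweep method there is an admissible family of projections onto closed affine subspaces of $H$ for which*

$$\operatorname{res}(\hat x)^2\ge\inf_{x\in V_n}\frac1m\sum_{j=1}^m\operatorname{dist}(x,C_j)^2.$$

*Proof.* For a linear isometry $U:X\to H$, the sets $\widetilde C_j=\{x:U^*x\in C_j\}$ contain $Up$ and satisfy $\operatorname{dist}(x,\widetilde C_j)=\operatorname{dist}(U^*x,C_j)$. If $y^j(\xi)$ is the sweep in $X$ from $\xi=U^*x$, then the sweep in $H$ from $x$ is $x+U(y^j(\xi)-\xi)$.

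We build $U$ while running the method. Put $x_n=\hat x$ and $V_{n+1}=X$. Fix mutually orthogonal infinite-dimensional closed subspaces $W_0,\dots,W_n$ of $H$. Suppose that $U$ is defined on $V_l$ and that $x_l$ has been chosen. Put $\xi_l=(U|_{V_l})^*x_l\in V_l$, and extend $U$ by mapping $V_{l+1}\ominus V_l$ isometrically into $W_l\cap\{x_0,\dots,x_l\}^\perp$. If $l<n$, answer with the points $x_l+U(y^j(\xi_l)-\xi_l)$, which are now defined.

The final isometry satisfies $x_l\perp U(X\ominus V_l)$, so $U^*x_l=\xi_l$ for every $l$. Thus all answers were correct, and $U^*\hat x\in V_n$. □

Next fix $\varphi\in(0,\pi/2)$ and put $s=2\varphi/\pi$. Define

$$(1-z)^s=1-\sum_{l\ge1}\omega_lz^l,\qquad a_k=\prod_{l=1}^k\Big(1+\frac sl\Big),\qquad b_k=\prod_{l=1}^k\Big(1+\frac{2s}l\Big).$$

Then $\omega_l>0$ and $\sum\omega_l=1$. The numbers $a_k$ and $b_k$ are the Taylor coefficients of $(1-z)^{-1-s}$ and $(1-z)^{-1-2s}$, so

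$$b_k=a_k+\sum_{l<k}\omega_{k-l}b_l.\tag{2.1}$$

The inequalities $\frac{(l+s)^2}{l(l+2s)}\le\frac{(l+1)^2}{l(l+2)}$ and $1+s/l\ge(1+1/l)^s$ give

$$a_k^2\le2b_k,\qquad\sum_{k<n}a_k\ge\tfrac12n^{1+s}.\tag{2.2}$$

For $\xi,v\in H^n$, indexed by $0,\dots,n-1$, put

$$(Mv)_k=b_kv_k-\sum_{l<k}\omega_{k-l}b_lv_l,\qquad[\xi,v]=\sum_{k<n}\langle\xi_k,(Mv)_k\rangle,\qquad q(v)=[v,v].$$

Part (i) below is a multiplier inequality of the type introduced by Zames and Falb [16] and by Willems and Brockett [15]. Part (iii) expresses the sectoriality of fractional powers, due to Kato [5].

**Lemma 2.2.** *The following hold.*

(i) *If $f$ is convex, $f\ge f(0)=0$ and $\xi_k\in\partial f(v_k)$ for all $k$, then $[\xi,v]\ge0$.*

(ii) *$\sum_ka_k\|v_k\|^2\le2q(v)$ and $\sum_kb_k^{-1}\|(Mv)_k\|^2\le2q(v)$.*

(iii) *$|[\xi,v]|\cos\varphi\le\sqrt{q(\xi)q(v)}$.*

*Proof.* By (2.1),

$$(Mv)_k=a_kv_k+\sum_{l<k}\omega_{k-l}b_l(v_k-v_l).\tag{2.3}$$

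The subgradient inequality therefore gives

$$\langle\xi_k,(Mv)_k\rangle\ge b_kf(v_k)-\sum_{l<k}\omega_{k-l}b_lf(v_l).$$

Summing over $k$ and using $\sum\omega_l=1$ proves (i). The same computation for $f=\frac12\|\cdot\|^2$, with the remainders kept, gives

$$2q(v)\ge\sum_k\Big(a_k\|v_k\|^2+\sum_{l<k}\omega_{k-l}b_l\|v_k-v_l\|^2\Big).$$

This contains the first inequality of (ii). The second follows by applying Jensen's inequality to (2.3), whose coefficients sum to $b_k$.

For (iii), let $\Lambda=\operatorname{diag}(b_k)$, and let $Z$ be the $n\times n$ matrix whose only nonzero entries are $Z_{k,k-1}=\sqrt{b_{k-1}/b_k}$. Then $\|Z\|<1$ and $\Lambda^{-1/2}M\Lambda^{-1/2}=(I-Z)^s$. For $w$ on the unit circle $\mathbb T$, the matrix

$$\begin{aligned}K(w)&=(I-\bar wZ)^{-1}+(I-wZ^*)^{-1}-I\\&=(I-\bar wZ)^{-1}(I-ZZ^*)(I-wZ^*)^{-1}\end{aligned}$$

is positive definite. Expanding in powers of $w$ and integrating against normalized arc length, we obtain

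$$M=\int_{\mathbb T}(1-w)^s\,\Lambda^{1/2}K(w)\Lambda^{1/2}.$$

Since $|1-w|^s\cos\varphi\le\operatorname{Re}(1-w)^s$, the Cauchy–Schwarz inequality in the complexification of $H^n$ proves (iii). □

The lower bound rests on the polynomials

$$R_j(t)=\prod_{l=1}^j\Big(1+\frac{it}l\Big),\qquad\Phi_j(z)=\prod_{l=1}^j\frac{(l-\frac12)^2+z^2}{l^2},\qquad j\ge0,$$

with $R_{-1}=0$. For an integer $k\ge0$ we also put $I_k(t)=\int_k^\infty\log(1+t^2/u^2)\,du$.

**Lemma 2.3.** *Let $j,k\ge0$.*

(i) *$\Phi_j(t+i/2)=(R_j(t)-R_{j-1}(t))\overline{R_j(t)}$ for real $t$.*

(ii) *$|\Phi_j(z)|\le e^{\pi|z|}/(2|z|^2)$ for $z\neq0$.*

(iii) *$|R_k(t)|^2e^{-\pi t}\ge\frac17\max\{\frac1t,\frac1{k+1}\}e^{-I_k(t)}$ for $t\ge1$.*

(iv) *For $t>0$ we have $0\le I_k'(t)\le\pi$, and $I_k(t)\le t^2/k$ if $k\ge1$. Moreover,*

$$\Psi(k+2,n)^2=n^{-1}\exp\big(-I_k(\pi^{-1}\log n)\big).$$

*Proof.* (i) The case $j=0$ is clear. For $j\ge1$, use

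$$(l-\tfrac12)^2+(t+\tfrac i2)^2=(l-1+it)(l-it),\qquad\prod_{l=1}^j\frac{l-1+it}l=\frac{it}jR_{j-1}=R_j-R_{j-1}.$$

(ii) Put $t=|z|$, so that $|\Phi_j(z)|\le\Phi_j(t)$. In the product

$$\cosh\pi t=\prod_{l\ge1}\Big(1+\frac{t^2}{(l-\frac12)^2}\Big),$$

the factors with $l>j$ contribute at least $t^2\sum_{l>j}(l-\frac12)^{-2}\ge t^2/(j+\frac12)$. Also $\prod_{l\le j}(1-\frac1{2l})^2\le\frac1{2j+1}$. Hence $\Phi_j(t)\le\cosh(\pi t)/(2t^2)$.

(iii) Euler's product gives

$$|R_k(t)|^2=\frac{\sinh\pi t}{\pi t}\prod_{l>k}\Big(1+\frac{t^2}{l^2}\Big)^{-1}.$$

The function $u\mapsto\log(1+t^2/u^2)$ is convex and decreasing on $(0,\infty)$. Therefore

$$\sum_{l>k}\log\Big(1+\frac{t^2}{l^2}\Big)\le\int_{k+1/2}^\infty\log\Big(1+\frac{t^2}{u^2}\Big)du\le I_k(t)-\frac12\log\Big(1+\frac{t^2}{(k+1)^2}\Big).$$

It remains to note that $e^{-\pi t}\sinh(\pi t)/\pi\ge1/7$ for $t\ge1$.

(iv) We have $I_0(t)=\pi t$. For $k\ge1$ we have $I_k(0)=0$ and $I_k'(t)=2\arctan(t/k)$. This gives the two bounds, and also

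$$I_k(t)=2t\arctan\frac tk-k\log\Big(1+\frac{t^2}{k^2}\Big)=\sup_{0<\varphi<\pi/2}(2t\varphi+2k\log\cos\varphi).\tag{2.4}$$

The outer terms agree for $k=0$ too. Taking $t=\pi^{-1}\log n$ finishes the proof. □

## 3. Main results

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. For all $m,n\ge2$ and every $n$-sweep method, there is an admissible family of $m$ projections onto closed affine subspaces of $H$ for which*

$$\operatorname{res}(\hat x)\ge c\max\Big\{m^{-3/2}\Psi(m,n),\ n^{-1/2}\exp\Big(-\frac{2\log^2n}m\Big)\Big\}.\tag{3.1}$$

*Proof.* We hide a vector with geometrically decaying Fourier coefficients, as in Nesterov's example for strongly convex minimization [10, Section 2.1.4]. At each frequency the sets will be complex lines. Projecting along a chain of such lines produces a phase, the effect measured by Bargmann invariants; see [12]. We choose the lines so that the first and last are well separated, while a whole sweep reveals only one new Fourier coefficient.

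Fix an integer $k\ge0$ and a number $a\ge1$. We construct $k+2$ sets, indexed by $j=-1,0,\dots,k$. Put

$$\rho=1-\frac1n,\qquad\varepsilon=\frac{a^2e^{-\pi a}}{180(k+1)},\qquad t_0=a+\frac{\log2n}\pi,\qquad J=\int_{t_0}^\infty|R_k(t)|^2e^{-\pi t}dt.$$

For $w\in\mathbb T$ put

$$\zeta=1-\rho w,\qquad z=a+\frac1\pi\log\frac2\zeta,$$

with the principal logarithm. Note that $1/n\le\operatorname{Re}\zeta\le|\zeta|\le2$. Complex inner products are linear in the first variable. The proof has five steps.

**Step 1.** There are $\beta_{-1}=0,\beta_0,\dots,\beta_k\in L^2(\mathbb R;\mathbb C)$, continuous in $w$, such that

$$\langle\beta_j-\beta_{j-1},\beta_j\rangle=\Phi_j(z)\quad(0\le j\le k),\qquad|\zeta|^2\|\beta_k\|^2\ge\frac{e^{\pi a}J}n.\tag{3.2}$$

Indeed, for real $v\ne0$ let $t(v)=a+\pi^{-1}\log(2/|v|)$, and define

$$\beta_j(v)=R_j\big(-t(v)\operatorname{sgn}v\big)\Big(\frac{\operatorname{Re}\zeta}{\pi|\zeta-iv|^2}\Big)^{1/2}.$$

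Continuity in $w$ follows by dominated convergence.

As a function of $\zeta$, $\Phi_j(z)$ is a polynomial in $\log\zeta$. It is holomorphic in the right half-plane and grows only like a power of the logarithm at $0$ and $\infty$. Hence it is the Poisson integral of its boundary values. Since $\Phi_j$ is even, its boundary value at $iv$ is

$$\Phi_j\big(t(v)-\tfrac i2\operatorname{sgn}v\big)=\Phi_j\big(-t(v)\operatorname{sgn}v+\tfrac i2\big).$$

Lemma 2.3(i) now gives the identity in (3.2).

If $|v|\le1/n$, then $|\zeta-iv|\le2|\zeta|$. The substitution $v=2e^{\pi(a-t)}$ therefore yields

$$|\zeta|^2\|\beta_k\|^2\ge\frac1{2\pi n}\int_0^{1/n}|R_k(t(v))|^2dv=\frac{e^{\pi a}J}n.$$

**Step 2.** In $\mathcal Y=\mathbb C\oplus\mathbb C\oplus L^2(\mathbb R;\mathbb C)$ there are nonzero vectors

$$Y_{-1}=(1,0,0),\qquad Y_j=(\alpha_j,\eta_j,\sqrt\varepsilon\,|\zeta|\beta_j)\quad(0\le j\le k),$$

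continuous in $w$, such that $Y_j$ is the orthogonal projection of $Y_{j-1}$ onto $\mathbb CY_j$ and

$$\alpha_j=1-|\zeta|^2\Big(\frac1{36}+\varepsilon\sum_{l=0}^j\Phi_l(z)\Big).\tag{3.3}$$

Indeed, define $\alpha_j$ by (3.3), and put

$$\alpha_{-1}=1,\qquad\eta_{-1}=0,\qquad g_j=\alpha_{j-1}-\alpha_j,\qquad h_j=g_j(1-\overline{\alpha_j}).$$

Since $a\le|z|\le\operatorname{Re}z+\frac12$ and $e^{\pi/2}<5$, Lemma 2.3(ii) gives $|\Phi_j(z)|\le5e^{\pi a}/(a^2|\zeta|)$. Consequently

$$\sum_{j=0}^k|g_j|\le\frac{|\zeta|^2+|\zeta|}{36}\le\frac{|\zeta|}{12},\qquad4\sum_{j=0}^k|h_j|\le4\Big(\sum_{j=0}^k|g_j|\Big)^2\le\frac{|\zeta|^2}{36}.\tag{3.4}$$

By (3.2),

$$\langle Y_{j-1}-Y_j,Y_j\rangle=g_j-h_j+(\eta_{j-1}-\eta_j)\overline{\eta_j}-\varepsilon|\zeta|^2\Phi_j(z).$$

All these inner products vanish if

$$|\eta_0|^2=\frac{|\zeta|^2}{36}-h_0,\qquad(\eta_{j-1}-\eta_j)\overline{\eta_j}=h_j\quad(j\ge1).\tag{3.5}$$

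We solve (3.5) recursively, keeping $\eta_j\ne0$ and $|\eta_j|^2\ge4\sum_{l>j}|h_l|$. The number $h_0=g_0^2$ is real, so by (3.4) we may take $\eta_0$ to be the positive square root.

For $j\ge1$ put $\omega=h_j/|\eta_{j-1}|^2$. Then $|\omega|\le1/4$, and hence $\operatorname{Re}\omega+(\operatorname{Im}\omega)^2\le1/4$. The number

$$\xi=\tfrac12+\sqrt{\tfrac14-\operatorname{Re}\omega-(\operatorname{Im}\omega)^2}+i\operatorname{Im}\omega$$

satisfies $(1-\bar\xi)\xi=\omega$ and $|\xi|\ge1/2$. It follows that $|1-\xi|\le2|\omega|$ and $|\xi|^2\ge1-4|\omega|$. Thus $\eta_j=\eta_{j-1}\bar\xi$ is nonzero, solves (3.5), and satisfies $|\eta_j|^2\ge|\eta_{j-1}|^2-4|h_j|$. This completes the recursion, and each formula in it is continuous in $w$.

**Step 3.** These vectors give an instance to which Lemma 2.1 applies.

Indeed, regard $X=L^2(\mathbb T;\mathcal Y)$, with normalized arc length, as a real Hilbert space. Put

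$$p_0=\frac{\sqrt{1-\rho^2}}{\bar\zeta}=\sqrt{1-\rho^2}\sum_{l\ge0}\rho^lw^{-l},\qquad p=(p_0,0,0),$$

so that $\|p\|=1$. Define

$$C_j=p+\{\chi Y_j:\chi\in L^2(\mathbb T;\mathbb C)\},\qquad j=-1,\dots,k.$$

These affine subspaces are closed because $\|Y_j\|$ is continuous and positive on $\mathbb T$. Projection onto them acts pointwise in $w$. If $x\in X$ has first coordinate $f$, Step 2 shows that the sweep from $x$ produces the points $p+(f-p_0)Y_j$.

By (3.3), $1-\alpha_j=\bar\zeta\psi_j$ on $\mathbb T$, where $\psi_j$ is holomorphic near the closed unit disc and $\psi_{-1}=0$. The first coordinates of these points are therefore

$$f-\big((1-\rho w^{-1})f-\sqrt{1-\rho^2}\big)\psi_j.\tag{3.6}$$

Let $V_0=\{0\}$. For $l\ge1$, let $V_l$ consist of all $x$ whose first coordinate lies in the closed complex span of $\{w^\nu:\nu>-l\}$. Formula (3.6) shows that a sweep starting in $V_l$ stays in $V_{l+1}$.

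**Step 4.** Every $x\in V_n$ satisfies

$$\big(\operatorname{dist}(x,C_{-1})+\operatorname{dist}(x,C_k)\big)^2\ge\frac{a^2J}{2880(k+1)n}.\tag{3.7}$$

Indeed, the Fourier coefficients of index at most $-n$ give $\|f-p_0\|^2\ge\rho^{2n}\ge1/16$. Since $Y_k$ is obtained from a unit vector by projections, $\|Y_k\|\le1$. Hence, for every $w$,

$$\operatorname{dist}(Y_{-1},\mathbb CY_k)^2=1-\frac{|\alpha_k|^2}{\|Y_k\|^2}\ge\varepsilon|\zeta|^2\|\beta_k\|^2\ge\frac{a^2J}{180(k+1)n}.$$

The left side of (3.7) is at least

$$\operatorname{dist}(P_{C_{-1}}x,C_k)^2=\int_{\mathbb T}|f-p_0|^2\operatorname{dist}(Y_{-1},\mathbb CY_k)^2,$$

and (3.7) follows.

**Step 5.** Each of the two bounds in (3.1) holds for some admissible family of affine projections.

Indeed, put $\ell=\pi^{-1}\log n$. First take $k=m-2$ and $a=1$, so that $t_0\le\ell+2$. Integrating over $[\ell+2,\ell+3]$ and using Lemma 2.3(iii) and (iv), we get

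$$J\ge\frac{e^{-3\pi}}{7(k+1)}e^{-I_k(\ell)}\ge\frac{cn}m\Psi(m,n)^2.$$

The mean of the $m$ squared distances is at least $1/(2m)$ times the left side of (3.7). Lemma 2.1 thus gives a family with $\operatorname{res}(\hat x)^2\ge cm^{-3}\Psi(m,n)^2$. For $m=2$ this also gives the second bound, since $\Psi(2,n)=1/n\ge n^{-1/2}e^{-\log^2n}$.

Now let $m\ge3$. Put $m'=\lfloor m/3\rfloor$, $k=m-2m'\ge m/3$ and $a=\sqrt{k+1}$. List $C_{-1}$ a total of $m'$ times, then $C_0,\dots,C_{k-1}$, and then $C_k$ a total of $m'$ times. Consecutive repetitions do not affect Step 3. Since $m'\ge m/5$, the mean of the $m$ squared distances is at least one tenth of the left side of (3.7). We have $t_0\le\ell+2\sqrt k$, so Lemma 2.3 gives

$$J\ge\int_{t_0}^{2t_0}\frac{e^{-t^2/k}}{7t}dt\ge\frac{\log2}7\exp\Big(-32-\frac{24\ell^2}m\Big).$$

As $12/\pi^2<2$, Lemma 2.1 gives the second bound. Choosing the family that corresponds to the larger bound proves (3.1). □

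We now give a method that attains $\Psi$ up to a factor $O(\sqrt m)$. It has the form of Nesterov's accelerated method [9], with two changes. The previous iterate is replaced by a fractional average of all earlier ones, and the steps within a sweep receive geometrically decreasing weights.

**Theorem 3.2.** *Let $S_1,\dots,S_m$ be proximal mappings with a common fixed point $p$, and let $0<\varphi<\pi/2$. With $a_k,b_k,\omega_l$ as in Section 2, put*

$$\theta=\Big(1-\frac1m\Big)\cos\varphi,\qquad\kappa=\frac1{4(4+m\sin^2\varphi)},\qquad c_1=1,\qquad c_j=\kappa\theta^{2(j-2)}\quad(j\ge2).$$

*Given $u_0\in H$, define for $k=0,\dots,n-1$*

$$\begin{cases}x_k=b_k^{-1}\big(a_ku_k+\sum_{l<k}\omega_{k-l}b_l(x_l-g_l)\big),\\ y_k^0=x_k,\qquad y_k^j=S_jy_k^{j-1}\quad(1\le j\le m),\\ g_k=\sum_{j=1}^mc_j(y_k^{j-1}-y_k^j),\\ u_{k+1}=u_k-\frac12a_kg_k.\end{cases}\tag{3.8}$$

*Let $\hat x$ be the first $x_k$ that minimizes $\Delta_k=\frac1m\sum_{j=1}^m\|x_k-y_k^j\|^2$. Then*

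$$\operatorname{res}(\hat x)\le47\sqrt{4+m\sin^2\varphi}\ n^{-1/2-\varphi/\pi}(\cos\varphi)^{2-m}\,\|u_0-p\|.\tag{3.9}$$

*If $\varphi\ge\pi/4$, then also $\|\hat x-p\|\le3\|u_0-p\|$.*

*Proof.* By (2.1) the scheme commutes with translations, so we assume $p=0$ and put $D=\|u_0\|$. Write $S_j=(I+\partial f_j)^{-1}$ with $f_j\ge f_j(0)=0$. A symbol without the index $k$ denotes the corresponding element of $H^n$. Put

$$d^j=y^{j-1}-y^j,\qquad e^j=y^1-y^j,\qquad h=g-d^1,\qquad t_j=\sqrt{c_jq(e^j)},$$

$$Q=\frac1m\sum_{j=2}^mt_j^2+\frac14t_m^2,\qquad G=\sum_{k<n}b_k\|g_k\|^2.$$

**Step 1.** $[g,y^1]\ge Q$ and $q(h)\le Q/4$.

Indeed, $d_k^j\in\partial f_j(y_k^j)$, so Lemma 2.2(i) gives

$$0\le\sum_{j=1}^mc_j[d^j,y^j]=[g,y^1]-\sum_{j=2}^mc_j[e^j-e^{j-1},e^j].$$

We have $e^1=0$, and $c_j/c_{j-1}=\theta^2$ for $j\ge3$. By Lemma 2.2(iii),

$$[g,y^1]\ge\sum_{j=2}^m\Big(t_j^2-\Big(1-\frac1m\Big)t_{j-1}t_j\Big)\ge\frac1m\sum_{j=2}^mt_j^2+\frac12\Big(1-\frac1m\Big)t_m^2\ge Q.$$

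Summation by parts gives $h=\sum_{j=2}^{m-1}(c_j-c_{j+1})e^j+c_me^m$. These coefficients are nonnegative and sum to $\kappa$. Since $q$ is a positive quadratic form and $1-\theta^2\le\sin^2\varphi+2/m$,

$$q(h)\le\kappa\Big((1-\theta^2)\sum_{j=2}^mt_j^2+t_m^2\Big)\le\kappa(4+m\sin^2\varphi)Q=\frac Q4.$$

**Step 2.** $\|u_n\|^2+G/4+Q/2\le D^2$.

Indeed, (3.8) gives

$$(M(x-g))_k=a_ku_k-b_kg_k,\qquad a_k\langle g_k,u_k\rangle=\|u_k\|^2-\|u_{k+1}\|^2+\tfrac14a_k^2\|g_k\|^2.$$

With (2.2), we obtain $[g,x-g]\le D^2-\|u_n\|^2-G/2$. By Lemma 2.2(ii) and Step 1,

$$[g,h]\le\sqrt{2Gq(h)}\le\frac G4+2q(h)\le\frac G4+\frac Q2.$$

Since $y^1=x-g+h$, adding these estimates and using $[g,y^1]\ge Q$ proves the claim.

**Step 3.** Inequality (3.9) holds.

Indeed, Lemma 2.2(ii), the inequality $a_k\le b_k$ and Steps 1 and 2 give

$$\sum_ka_k\|d_k^1\|^2\le2G+4q(h)\le8D^2,\qquad\frac1m\sum_{j,k}a_k\|e_k^j\|^2\le\frac{2Q}{c_m}\le\frac{4D^2}{c_m}.$$

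Since $x_k-y_k^j=d_k^1+e_k^j$ and $c_m\le1/16$, it follows that $\sum_ka_k\Delta_k\le9D^2/c_m$. Nonexpansiveness gives

$$\|x_k-S_jx_k\|\le\|x_k-y_k^j\|+\|x_k-y_k^{j-1}\|,\tag{3.10}$$

so $\operatorname{res}(x_k)^2\le4\Delta_k$. By (2.2),

$$\operatorname{res}(\hat x)^2\le\frac{72D^2}{c_mn^{1+s}}.$$

Now (3.9) follows from $(1-1/m)^{m-2}\ge1/e$ and $288e^2<47^2$.

**Step 4.** If $\varphi\ge\pi/4$, then $\|x_k\|\le3D$ for every $k<n$.

Indeed, Step 2 applies to every initial segment of the iteration, so $\|u_l\|\le D$ for all $l$. Let $\nu_l\in(0,1]$ be the Taylor coefficients of $(1-z)^{-s}$. Inverting the convolution in $(M(x-g))_k=a_ku_k-b_kg_k$ gives

$$b_kx_k=\sum_{l\le k}\nu_{k-l}a_lu_l-\sum_{l<k}\nu_{k-l}b_lg_l,\qquad\text{where}\quad\sum_{l\le k}\nu_{k-l}a_l=b_k.$$

As $b_l$ increases, the Cauchy–Schwarz inequality yields $\|x_k\|\le D+\sqrt{kG/b_k}$. Finally $G\le4D^2$, and $b_k\ge k+1$ because $s\ge1/2$. □

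**Corollary 3.1.** *For all $m,n\ge2$,*

$$c\,m^{-3/2}\Psi(m,n)\le E(m,n)\le82\,m^{1/2}\Psi(m,n),\tag{3.11}$$

$$c\exp\Big(-\frac{2\log^2n}m\Big)\le\sqrt n\,E(m,n)\le211\exp\Big(-\frac{\log n}{\pi\sqrt m}\Big).\tag{3.12}$$

*In particular, the following hold as $n\to\infty$.*

(i) *If $m$ is fixed, then $E(m,n)$ has exact order $(\log n)^{m-2}/n$.*

(ii) *If $m/\log n\to\lambda\in(0,\infty)$, then $E(m,n)=n^{-\gamma(\lambda)+o(1)}$, where*

$$\gamma(\lambda)=\frac12+\frac1\pi\arctan\frac1{\pi\lambda}-\frac\lambda2\log\Big(1+\frac1{\pi^2\lambda^2}\Big).$$

(iii) *$E(m,n)=o(n^{-1/2})$ if and only if $m=o(\log^2n)$. For $m\ge\log^2n$ the exact order is $n^{-1/2}$, uniformly in $m$.*

*Proof.* The lower bounds are Theorem 3.1. The upper bound in (3.11) follows from (3.9) with $u_0=0$, since $4+m\le3m$. For (3.12) take $\varphi=m^{-1/2}$, so that $m\sin^2\varphi\le1$ and $(\cos\varphi)^{m-2}\ge1/2$.

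To prove (i), write

$$n\Psi(m,n)=\inf_{0<\psi<\pi/2}n^{\psi/\pi}(\sin\psi)^{2-m}.$$

This is at least $(\pi^{-1}\log n)^{m-2}/(m-2)!$, by $\sin\psi\le\psi$ and the exponential series. The choice $\psi=1/\log n$ gives an upper bound of the same order. Part (ii) follows from (3.11) and (2.4), and part (iii) from (3.12). □

The accelerated rate is compatible with strong convergence to a selected solution.

**Corollary 3.2.** *Let $S_1,\dots,S_m$ be fixed proximal mappings, and let $v_n$ converge strongly to a common fixed point $x^*$. For $n\ge4$, let $\hat x_n$ be the output of $n$ sweeps of (3.8) with $u_0=v_n$ and $\varphi=\pi/2-1/\log n$. Then*

$$\hat x_n\to x^*,\qquad\operatorname{res}(\hat x_n)=o\big((\log n)^{m-2}/n\big).$$

*Proof.* Here $\varphi\ge\pi/4$. Apply both conclusions of Theorem 3.2 with $p=x^*$, and use $\|v_n-x^*\|\to0$. □

We return to the notation of (1.1) and (1.2).

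**Example 3.1.** (a) Let $N\ge2$, $A=F=I$, $V=0$, $\Theta=F_1=F_2=0$, $B_1=B_2=0$ and $T_i=2P_{C_i}-I$. For intersecting closed affine subspaces $C_i$, these data satisfy the hypotheses of Theorem 1.1. The sweep in (1.2) runs through $P_{C_1},\dots,P_{C_N}$.

Keep this sweep, but replace the rule for $x_{n+1}$ by any deterministic function of all points computed so far. By Theorem 3.1, for each $n\ge2$ the subspaces can be chosen so that $\Gamma$ meets the unit ball and the point $\hat x$ returned after $n$ sweeps satisfies

$$\max_i\|\hat x-T_i\hat x\|\ge c_N\frac{(\log n)^{N-2}}n,$$

where $c_N>0$ depends only on $N$. If $N\ge\log^2n$, the right side can be replaced by $c/\sqrt n$.

(b) Under the hypotheses of Theorem 1.1, suppose that each bifunction has the form $f(y)-f(x)$ with $f$ continuous and convex. Suppose also that $B_i$ is the gradient of a convex function, that $\mu_i\le\gamma_i$, and that $T_i=2P_{C_i}-I$ with $C_i$ closed and convex. Each of the $N+5$ mappings in the sweep of (1.2) is then a nonexpansive gradient of a convex function. By Moreau's theorem [7], every such gradient is a proximal mapping.

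Assume in addition that these $N+5$ mappings have a common fixed point. This is a real restriction, since it forces $x^*=y^*$ and $B_ix^*=0$ in (1.1). When averaged mappings have a common fixed point, their composition has no other fixed points [4, Lemma 2.6]. Hence every point of $\Gamma$ is fixed by all $N+5$ mappings.

Apply Corollary 3.2 to the sequence (1.2). Using $2n$ sweeps we obtain a point $\hat x_n$. These points converge strongly to the same solution as (1.2), and their residual is $o((\log n)^{N+3}/n)$. For the data in (a) the five identity mappings can be omitted, which gives $o((\log n)^{N-2}/n)$. This is consistent with (a), where the instance depends on $n$.

**Remark 3.1.** We close with two comparisons and the limits of the results.

(a) The loss comes from the sequential architecture. The mean $\mathcal M$ of the Moreau envelopes of $f_1,\dots,f_m$ has gradient $I-\frac1m\sum_jS_j$, which is $1$-Lipschitz. For an admissible family, $\operatorname{res}(x)^2\le2(\mathcal M(x)-\min\mathcal M)$. Started at $0$, Nesterov's method gives $\mathcal M(x_n)-\min\mathcal M\le2/(n+1)^2$ [1, Theorem 4.4]. So the same $mn$ evaluations, made in parallel, give residual at most $2/(n+1)$. For $m\ge\log^2n$, sweeps achieve only the square root of this order.

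(b) In that range, affine subspaces are as hard, up to an absolute constant, as arbitrary nonexpansive mappings with a common fixed point $p$. For such mappings put $x_{k+1}=\frac12(x_k+y_k^j)$, where $j$ maximizes $\|x_k-y_k^j\|$. Then

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\tfrac14\|x_k-y_k^j\|^2.$$

By (3.10), the iterate with the smallest such maximum among the first $n$ has residual at most $4\|x_0-p\|/\sqrt n$.

(c) The hard instances come from indicator functions, so Theorem 3.1 remains valid if the method may vary the positive proximal parameters. It does not cover randomized methods, changes of order, or relaxation parameters that vary between sweeps, the last of which [4] permits. The factor $m^2$ between the two sides of (3.11) is not claimed to be optimal.
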